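# Goal-oriented error control beyond algebraic rates in control constrained optimal control of the planar Poisson equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guaranteed a posteriori bounds are derived for the optimal value of a box constrained linear-quadratic control problem for the Poisson equation on a Lipschitz polygon, with a fixed positive control cost. Suppose that the data are piecewise polynomial, or have piecewise polynomial approximations with error $2^{-L}$ at a size and cost polynomial in $L$. It is shown that, for large $W$, a total of $W$ operations in exact real arithmetic yields lower and upper bounds that differ by at most $W^{-\gamma\log\log W}$, with $\gamma>0$. Neither regularity of the active set, nor strict complementarity, nor convexity of the domain is required. An example with polynomial data shows that finite element states on straight triangles, of any degree, reduce the same bounds at most at an algebraic rate.

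**Key words.** a posteriori error estimate, control constraints, goal-oriented error control, free boundary, superalgebraic convergence

**AMS subject classifications.** 49M25, 65N15, 65N30, 65Y20

## 1. Introduction

The output wanted from an optimal control computation is often one number, the optimal value. Its error has to be bounded from computed information, and the bound should decrease quickly as more work is invested. We study both tasks for the problem

$$
\text{(P)}\qquad
\begin{cases}
\text{minimize} & J(y,u):=\frac12\|y-z\|^2+\frac\alpha2\|u\|^2\quad\text{over } H_0^1(\Omega)\times L^2(\Omega)\\
\text{subject to} & -\Delta y=u+f,\qquad a\le u\le b\ \text{ a.e. in }\Omega .
\end{cases}
$$

Here $\Omega\subset\mathbb R^2$ is a bounded Lipschitz polygon with boundary $\Gamma$, $\alpha>0$ is fixed, and $f,z,a,b\in L^2(\Omega)$ with $a\le b$. The choices $a\equiv-\infty$ and $b\equiv+\infty$ are also allowed. The optimal value is denoted by $J^*$.

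The dual-weighted residual method was applied to unconstrained control problems in [6]. Control constraints were treated by Hintermüller and Hoppe [14] and by Vexler and Wollner [22]. The main result of [14], Theorem 2.3 there, bounds the error in the optimal value by weighted residuals, data oscillations, and a mismatch in complementarity. The weights contain the exact solution, the complementarity term contains the exact active set, and some constants come from $L^2$-estimates on convex domains. The theorem gives no lower bound for the error and no rate. Guaranteed bounds for $J^*$ are due to Gaevskaya, Hoppe, and Repin [9] and to Wolfmayr [24]. For estimates in norms see [10] and its references.

The convergence rates known to us for (P) are algebraic. This includes the quasi-optimality theorem of [11], and the same is true of the goal-oriented theory for quadratic functionals in [5]. Higher polynomial degrees, as used in [3], meet an obstruction: the optimal control has a kink along the unknown boundary of the active set. Wachsmuth and Wurst [23] obtain exponential convergence for boundary control in the plane, where the kinks are points and are assumed to be finite in number. For distributed control one could fit curved elements to the free boundary, but this presupposes that the free boundary is regular.

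In this paper we first replace the estimate of [14] by computable bounds $J^-\le J^*\le J^+$, valid for all $L^2$ data. Our main result, Theorem 3.2, concerns data satisfying the approximation condition (D) of section 3, for instance piecewise polynomials. It states that, for large $W$, a total of $W$ operations in exact real arithmetic suffices to achieve

$$
J^+-J^-\le W^{-\gamma\log\log W},\qquad \gamma>0. \tag{1.1}
$$

Thus the error in any discrete optimal value can be determined up to a remainder that decays faster than every power of the work. The count includes all quadratures and the solution of all linear and nonlinear systems. Nothing is assumed about the active set.

The method is a defect correction on a mesh of width $h$, and it gains a factor $O(h)$ in each step. Every step creates new kinks. These are stored inside the triangles as boundaries between polynomial pieces. We show that the length of this description on one triangle grows polynomially per step, independently of the number of triangles. Therefore $M$ steps give the accuracy $h^M$ at a cost in which the power of $1/h$ does not depend on $M$.

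Several ingredients are known. Coarse grid correction for control problems goes back to [13, 18], and the implicit treatment of the control to [15]. We use partitions of unity with local particular solutions [2, 19], geometric meshes [12], and separated approximations of convolution kernels [7]. The decomposition in the appendix is an algorithmic variant of Yomdin's analytic parametrization [25]. The use of omitted values in its proof is an idea from [8]. To our knowledge, the rate (1.1) is new. It is an asymptotic result with large constants, and we report no numerical experiments.

Section 2 contains the a posteriori estimate, and section 3 its evaluation and the proof of (1.1). Section 4 treats piecewise smooth data and shows that standard finite element states cannot give (1.1). The operations on piecewise polynomials are constructed in the appendix.

*Notation.* We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. The operator $K:L^2(\Omega)\to H_0^1(\Omega)$ is the inverse of $-\Delta$. By $C_F$ we denote a known constant with $\|v\|\le C_F\|\nabla v\|$ on $H^1_0(\Omega)$, for instance $\operatorname{diam}(\Omega)/\pi$. The distance from $x$ to the set of corners of $\Omega$ is $d(x)$, and $\chi_S$ is the characteristic function of $S$.

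## 2. Residual-based error estimate

Let $U^{\rm ad}=\{u\in L^2(\Omega):a\le u\le b\}$ and

$$
\Pi(r):=\min\{b,\max\{a,r/\alpha\}\},\qquad r\in L^2(\Omega).
$$

Since $\Pi(r)$ is the projection of $r/\alpha$ onto $U^{\rm ad}$, we have

$$
(r-\alpha\Pi(r),\Pi(r)-u)\ge0\qquad\forall u\in U^{\rm ad}, \tag{2.1}
$$

$$
\alpha\|\Pi(r)-\Pi(r')\|^2\le(r-r',\Pi(r)-\Pi(r')). \tag{2.2}
$$

The unique solution of (P) is characterized by

$$
y^*=K(f+u^*),\qquad p^*=K(z-y^*),\qquad u^*=\Pi(p^*).
$$

Consider arbitrary $y_h,p_h\in H_0^1(\Omega)$ and $r_h\in L^2(\Omega)$. No Galerkin property is required. We set

$$
u_h:=\Pi(r_h),\qquad \lambda_h:=r_h-\alpha u_h,
$$

$$
e_y:=K(f+u_h)-y_h,\qquad e_p:=K(z-y_h)-p_h .
$$

Further, let $\mathcal L_h:=\mathcal L(y_h,u_h,p_h)$, where

$$
\mathcal L(y,u,p):=J(y,u)+(\nabla y,\nabla p)-(f+u,p).
$$

**Theorem 2.1.** *For every $u\in U^{\rm ad}$ and $y=K(f+u)$,*

$$
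\begin{aligned}
J(y,u)={}&\mathcal L_h-(\nabla e_y,\nabla e_p)+\tfrac12\|y-y_h\|^2+\tfrac\alpha2\|u-u_h\|^2\\
&+(r_h-p_h-e_p,u-u_h)+(\lambda_h,u_h-u).
\end{aligned} \tag{2.3}
$$

*Proof.* Put $\hat p=p_h+e_p=K(z-y_h)$. The state equation gives $J(y,u)=\mathcal L(y,u,\hat p)$. The derivative of $\mathcal L(\cdot,u_h,\hat p)$ vanishes at $y_h$. Hence

$$
\mathcal L(y,u,\hat p)=\mathcal L(y_h,u_h,\hat p)+\tfrac12\|y-y_h\|^2+\tfrac\alpha2\|u-u_h\|^2+(\alpha u_h-\hat p,u-u_h).
$$

Moreover,

$$
\mathcal L(y_h,u_h,\hat p)-\mathcal L_h=(\nabla y_h,\nabla e_p)-(f+u_h,e_p)=-(\nabla e_y,\nabla e_p).
$$

Inserting $\alpha u_h=r_h-\lambda_h$ yields (2.3). ∎

For $u=u^*$, the last term in (2.3) is a mismatch in complementarity of the kind studied in [14]. It is nonnegative by (2.1), and it vanishes for $u=u_h$. We therefore never have to estimate it.

**Theorem 2.2.** *Let $\eta_y\ge\|\nabla e_y\|$, $\eta_p\ge\|\nabla e_p\|$, and $\eta_u\ge\|p_h-r_h\|$. Define*

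$$
J^-:=\mathcal L_h-\eta_y\eta_p-\frac{(\eta_u+C_F\eta_p)^2}{2\alpha},\qquad
J^+:=\mathcal L_h+\eta_y\eta_p+\frac{C_F^2}{2}\eta_y^2 . \tag{2.4}
$$

*Then*

$$
J^-+\tfrac12\|y^*-y_h\|^2\;\le\; J^*\;\le\; J^+-\tfrac\alpha2\|u^*-u_h\|^2 . \tag{2.5}
$$

*Proof.* The first inequality follows from (2.3) with $u=u^*$, together with (2.1) and Young's inequality. The choice $u=u_h$ gives $J(K(f+u_h),u_h)\le J^+$. Finally, we use (2.3) with $(y^*,p^*,p^*)$ in place of $(y_h,p_h,r_h)$ and evaluate it at the control $u_h$. This gives $J(K(f+u_h),u_h)\ge J^*+\frac\alpha2\|u_h-u^*\|^2$. ∎

Two comments relate this result to earlier work.

(i) For the discrete solution of [14] with piecewise constant controls and $b=b_h$, take for $r_h$ the elementwise mean of $p_h$. Then $\mathcal L_h$ is the discrete optimal value plus the oscillation term of [14, Theorem 2.1]. If $b\ne b_h$, the control is replaced by $\Pi(r_h)$, and $\mathcal L_h$ remains computable.

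(ii) The lower bound is a variant of the minorant in [24]. Cost bounds that are quadratic in the residuals also occur for reduced basis methods [17]. Our main contribution is the rate at which (2.4) can be reduced.

To compute $\eta_y$ and $\eta_p$ we use a weighted form of the functional majorant [20]. Choose $r_0$ such that the discs of radius $r_0$ about the corners are disjoint and meet $\Omega$ in sectors. The Friedrichs inequality on circular arcs of opening less than $2\pi$ gives

$$
\|v/d\|\le C_H\|\nabla v\|\quad\forall v\in H_0^1(\Omega),\qquad C_H^2:=4+C_F^2/r_0^2 .
$$

Let $v\in H^1_0(\Omega)$, $\sigma\in H(\operatorname{div};\Omega)$, and $e=Kg-v$. Then $\|\nabla e\|^2=(g+\operatorname{div}\sigma,e)+(\sigma-\nabla v,\nabla e)$. For every bounded weight $d_h\ge d$ it follows that

$$
\|\nabla(Kg-v)\|\le\|\nabla v-\sigma\|+C_H\|d_h(g+\operatorname{div}\sigma)\| . \tag{2.6}
$$

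## 3. Evaluation of the estimate

An *operation* is an addition, subtraction, multiplication, division, square root, or comparison of real numbers. A translation and a dilation only rescale $\alpha$, the data, and $J$. We may therefore assume $\overline\Omega\subset(\frac14,\frac34)^2$, and we put $Q=(0,1)^2$.

The constants $c$ and $C$ may depend on $\Omega$, $\alpha$, and the data. They do not depend on the parameters $h$, $M$, and $D$ introduced below.

### 3.1. Piecewise polynomials

A *piecewise polynomial* is an expression

$$
g=\sum_{i=1}^n q_i\chi_{S_i},\qquad S_i=\{x\in Q:\ P_{i1}(x)>0,\dots,P_{ik_i}(x)>0\}, \tag{3.1}
$$

with real polynomials $q_i$ and $P_{ij}$. For an integer $D\ge2$, it has *size at most $D$* if $n$, the $k_i$, and all degrees are at most $D$, and the coefficients of the $q_i$ are bounded by $2^D$. No condition is imposed on the coefficients of the $P_{ij}$. In particular, the interfaces may be singular or arbitrarily close to one another.

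Sums and products of two such expressions have size at most $D^c$. We also use the following consequence of Markov's inequality and Taylor expansion. If a polynomial of degree at most $D$ has $L^2$-norm at most $2^D$ on a disc of radius $2^{-D}$ in $[-1,1]^2$, then its coefficients are bounded by $2^{D^c}$. The same holds in one variable.

A *trapezoid* is a set

$$
\{x:\ x_1\in I,\ \beta^-(x_1)<x_2<\beta^+(x_1)\}\subset Q,
$$

where $I$ is an open interval and $\beta^\pm$ are polynomials with $\beta^-<\beta^+$ on $I$. We say that (3.1) is in *normal form* if the $S_i$ are disjoint trapezoids. The integrals of $g^2$ and of $g$ times a polynomial can then be computed exactly.

Let $E(x)=-\frac1{2\pi}\log|x|$. The next lemma is proved in Appendix A.

**Lemma 3.1.** *Let $g$ have size at most $D$. For each of the functions*

$$
g,\qquad \max\{g,0\},\qquad E*g,\qquad \partial_1E*g,\qquad \partial_2E*g,
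$$

*an approximation in normal form, of size at most $D^c$ and with $L^2(Q)$-error at most $2^{-D}$, can be computed with $D^c$ operations. The approximation of $g$ coincides with $g$ on its trapezoids. Here $c$ is an absolute constant.*

Smaller tolerances are obtained by increasing $D$.

### 3.2. Approximation of the state and the adjoint state

We fix integers $\ell\ge3$ and $M\ge2$ and set

$$
h=2^{-\ell},\qquad L=\ell M,\qquad \tau=h^M=2^{-L}.
$$

Choose $\theta\in(0,\frac14]$, depending only on $\Omega$, such that each disc $B(x,2\theta d(x))$ with $x\in\overline\Omega$ meets at most one side of $\Omega$. The function

$$
\mathfrak h(x):=\min\{h,\ \theta\max\{d(x),\tau\}\}
$$

is $\theta$-Lipschitz and satisfies $\mathfrak h\ge\theta\tau$. We use a conforming, shape regular triangulation $\mathbb T_h$ whose element diameters satisfy

$$
C^{-1}\mathfrak h(x)\le h_T\le\mathfrak h(x),\qquad x\in T\in\mathbb T_h. \tag{3.2}
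$$

It is obtained from a fixed, admissibly labeled mesh by newest vertex bisection of triangles that violate the upper bound. Indeed, every triangle $T'$ created by bisecting $T$ and restoring conformity satisfies $h_T+\operatorname{dist}(T,T')\le Ch_{T'}$ [21, section 5]. Together with the Lipschitz continuity of $\mathfrak h$, this gives the lower bound. The number of triangles is

$$
N\le C\int_\Omega\mathfrak h^{-2}\,dx\le C(h^{-2}+L).
$$

On $T$ we define $d_h=\min_Td+h_T$, so that $d\le d_h\le1$.

Let $\mathcal P_h(D)$ be the set of functions on $\Omega$ that are given on each $T\in\mathbb T_h$ by an expression (3.1) of size at most $D$ with $S_i\subset T$. Thus $D$ measures the description on a single triangle. Normal forms are always taken triangle by triangle.

The operator $K$ is bounded from $L^2(\Omega)$ into $H^{3/2}(\Omega)$ [16]. By Sobolev embedding,

$$
\|\nabla Kg\|_{L^4(\Omega)}+\|Kg\|_{C^{0,1/2}(\overline\Omega)}\le C\|g\| . \tag{3.3}
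$$

Let $V_h\subset H_0^1(\Omega)$ be the space of linear finite elements on $\mathbb T_h$, and let $K_h$ be the Galerkin counterpart of $K$. It is self-adjoint on $L^2(\Omega)$ with norm at most $C_F^2$. The Aubin–Nitsche argument gives

$$
\|(K-K_h)g\|\le Ch\|g\| . \tag{3.4}
$$

A much more accurate approximation is obtained by adding local potentials.

**Lemma 3.2.** *Let $D\ge L$ and $g\in\mathcal P_h(D)$. With $N^3D^c$ operations one can determine a function $v\in H_0^1(\Omega)$ of the form (3.6) and a number $\eta$ such that*

$$
\|\nabla(Kg-v)\|\le\eta\le C\tau^{1/2}(1+\|g\|), \tag{3.5}
$$

*together with approximations of $v$, $\partial_1v$, and $\partial_2v$ in $\mathcal P_h(D^c)$ whose $L^2$-errors are at most $\tau$.*

*Proof. Step 1: the ansatz.* Call a vertex $\xi$ of $\mathbb T_h$ regular if $d(\xi)\ge\tau$. All sums below run over the regular vertices, including those on $\Gamma$. Let $\psi_\xi$ be the hat function of $\xi$, and put

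$$
\Psi=\sum\psi_\xi,\qquad B_\xi=B(\xi,2\mathfrak h(\xi))\subset Q .
$$

The support of $\psi_\xi$ lies in the closed disc of half that radius. By (3.2), $B_\xi$ meets at most $C$ triangles. By the choice of $\theta$, either $B_\xi\subset\Omega$, or $B_\xi\cap\Omega$ is the intersection of $B_\xi$ with a half-plane.

Define $g_\xi=g$ on $B_\xi\cap\Omega$. Extend it to $B_\xi$ by odd reflection in the boundary line, and then by zero. Put $w_\xi=E*g_\xi\in H^2_{\rm loc}(\mathbb R^2)$. Then $-\Delta w_\xi=g_\xi$, and $|w_\xi|\le C\|g\|$ on $Q$. If $\xi\in\Gamma$, then $w_\xi$ is odd with respect to the boundary line. Hence $\psi_\xi w_\xi\in H_0^1(\Omega)$ for every regular $\xi$. We seek

$$
v=\sum\psi_\xi w_\xi+v_0,\qquad \sigma=\sum\psi_\xi\nabla w_\xi+\sigma_0, \tag{3.6}
$$

where $v_0$ and $\sigma_0$ are continuous finite element functions of degree $3L+1$ on $\mathbb T_h$, with $v_0=0$ on $\Gamma$. Then

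$$
\begin{aligned}
\nabla v-\sigma&=A+\nabla v_0-\sigma_0, & A&:=\sum w_\xi\nabla\psi_\xi,\\
g+\operatorname{div}\sigma&=R+\operatorname{div}\sigma_0, & R&:=(1-\Psi)g+\sum\nabla\psi_\xi\cdot\nabla w_\xi .
\end{aligned} \tag{3.7}
$$

*Step 2: a comparison pair.* Let $y=Kg$, extended to $B_\xi$ by odd reflection. The function $y-w_\xi$ is harmonic in $B_\xi$, and it is bounded by $C\|g\|$ because of (3.3). Let $t_\xi$ be its Taylor polynomial of degree $3L$ at $\xi$. The remainder $\delta_\xi=y-w_\xi-t_\xi$ is harmonic, and its Fourier series in $B_\xi$ gives

$$
|\delta_\xi|+\mathfrak h(\xi)|\nabla\delta_\xi|\le CL\tau^3\|g\|\qquad\text{on }\operatorname{supp}\psi_\xi .
$$

For $\xi\in\Gamma$, the polynomial $t_\xi$ is odd with respect to the boundary line. Thus $v_0=\sum\psi_\xi t_\xi$ and $\sigma_0=\sum\psi_\xi\nabla t_\xi$ are admissible in (3.6). For this choice,

$$
\begin{aligned}
\nabla v-\sigma&=y\nabla\Psi-\sum\delta_\xi\nabla\psi_\xi,\\
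g+\operatorname{div}\sigma&=(1-\Psi)g+\nabla\Psi\cdot\nabla y-\sum\nabla\psi_\xi\cdot\nabla\delta_\xi .
\end{aligned}
$$

Since $|\nabla\psi_\xi|\le C/\tau$, both sums are bounded pointwise by $CL\tau\|g\|\le C\tau^{1/2}\|g\|$.

The other terms are supported in triangles with a vertex that is not regular. The union $\Omega_\tau$ of these triangles has area at most $C\tau^2$, and $d_h\le2\tau$ on it. By (3.3) and Hölder's inequality,

$$
\|y\|_{L^\infty(\Omega_\tau)}+\|\nabla y\|_{L^2(\Omega_\tau)}\le C\tau^{1/2}\|g\| .
$$

Consequently, the right-hand side of (2.6) is at most $C\tau^{1/2}\|g\|$ for this pair.

*Step 3: computation.* Each $g_\xi$ is formed from the expressions on at most $C$ triangles, one reflection, and one disc. Its size is therefore at most $D^c$. At most three potentials contribute on any triangle. Since $|\nabla\psi_\xi|\le C2^D$ and $N\le C4^D$, Lemma 3.1 provides, with $ND^c$ operations, approximations $\tilde A$ and $\tilde R$ in normal form. Their components lie in $\mathcal P_h(D^c)$, and their $L^2$-errors are at most $\tau$.

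We minimize $\mu_1^2+\mu_2^2$ over $(v_0,\sigma_0)$, where

$$
\mu_1=\|\tilde A+\nabla v_0-\sigma_0\|,\qquad \mu_2=C_H\|d_h(\tilde R+\operatorname{div}\sigma_0)\| .
$$

The quadratic part is positive definite, by (2.6) with $g=0$. All integrals can be computed exactly, and there are $O(NL^2)$ unknowns. Gaussian elimination therefore stays within the stated cost. For the minimizer set

$$
\eta=\mu_1+\mu_2+(1+C_H)\tau .
$$

The first inequality in (3.5) follows from (2.6) and (3.7). The second follows by comparison with the pair of Step 2.

Finally, (3.5) and the bound on $w_\xi$ give $\|v_0\|\le C(1+\|g\|)$. Every triangle contains a disc of radius $\tau/C$, so the coefficients of $v_0$ are bounded by $2^{D^c}$. Replacing $w_\xi$ and $\nabla w_\xi$ by their approximations from Lemma 3.1 gives the required approximations of $v$ and $\nabla v$. ∎

The output size $D^c$ does not involve $N$. The influence of all distant triangles on a given triangle is contained in the single polynomial $v_0|_T$.

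### 3.3. The correction cycle

Suppose that approximations of the data are available with

$$
\tilde f,\tilde z,\tilde a,\tilde b\in\mathcal P_h(D_0),\qquad D_0\ge L,\qquad L^2\text{-errors at most }\tau. \tag{3.8}
$$

Infinite bounds are omitted here and in the identity

$$
\Pi(r)=r/\alpha+\max\{a-r/\alpha,0\}-\max\{r/\alpha-b,0\}.
$$

For $r\in\mathcal P_h(D)$ with $D\ge D_0$, this identity and Lemma 3.1 give an approximation of $\Pi(r)$ in $\mathcal P_h(D^c)$ with error at most $3\tau$. A tilde marks computed approximations.

Starting with $r_0=0$, we set $u_n=\Pi(r_n)$ and carry out the following steps for $n=0,\dots,M$.

**SOLVE.** Apply Lemma 3.2 to $\tilde f+\tilde u_n$. Call the resulting function $y_n$, and set $\eta_y=\eta+4C_F\tau$. Then apply the lemma to $\tilde z-\tilde y_n$. Call the result $p_n$, and set $\eta_p=\eta+2C_F\tau$ with the new value of $\eta$.

**CORRECT** (if $n<M$). Define $F:V_h\to V_h$ and $\kappa$ by

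$$
F(v)=v-K_h\big(\Pi(\tilde p_n-K_hv)-u_n\big),\qquad \kappa=1+C_F^4/\alpha .
$$

Starting from $v=0$, perform $\lceil2\kappa^2L\rceil$ steps of the iteration $v\leftarrow v-\kappa^{-2}F(v)$. In each step, replace the argument of the outer $K_h$ by an approximation in normal form with error at most $7\tau$, so that $K_h$ can be applied exactly. Set $r_{n+1}=\tilde p_n-K_hv$.

**ESTIMATE** (if $n=M$). Bring $\tilde p_M-r_M$ into normal form with error at most $\tau$. Let $\eta_u$ be the norm of the result plus $2\tau$.

The value $\mathcal L(y_M,u_M,p_M)$ is a linear combination of five inner products $(g,g')$ whose factors are known to within $4\tau$. Compute each $(\tilde g,\tilde g')$ and the norms of its factors to within $\tau$ by Lemma 3.1, and use

$$
|(g,g')-(\tilde g,\tilde g')|\le4\tau(\|\tilde g\|+\|\tilde g'\|+4\tau).
$$

This gives an approximate value $\tilde{\mathcal L}$ and a bound $\eta_0$ for its error. Return $u_h=u_M$, $y_h=y_M$, and the numbers $J^\pm$ of (2.4), with $\mathcal L_h$ replaced by $\tilde{\mathcal L}\pm\eta_0$.

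**Theorem 3.1.** *Assume (3.8). The output of the cycle satisfies (2.5). Moreover, there are $h_0,c,C>0$, independent of $M$ and $D_0$, such that for $h\le h_0$ and all $M\ge2$,*

$$
J^+-J^-\le Ch^M,
$$

*and the number of operations is at most $h^{-6}D_0^{\,c^M}$.*

*Proof.* By construction, $\eta_y$, $\eta_p$, and $\eta_u$ satisfy the hypotheses of Theorem 2.2 for $(y_M,p_M,r_M)$. This proves the first assertion.

*Convergence.* Put $\varepsilon_n=\|r_n-p^*\|$ and $p(u)=K(z-K(f+u))$. By (2.2), $\|u_n-u^*\|\le\varepsilon_n/\alpha$. Two applications of (3.5) give

$$
\eta_y+\eta_p+\|\tilde p_n-p(u_n)\|\le C\tau^{1/2}(1+\varepsilon_n). \tag{3.9}
$$

By (2.2) and the symmetry of $K_h$,

$$
(F(v)-F(v'),v-v')\ge\|v-v'\|^2,\qquad \|F(v)-F(v')\|\le\kappa\|v-v'\| .
$$

Thus $v\mapsto v-\kappa^{-2}F(v)$ is a contraction with factor $(1-\kappa^{-2})^{1/2}$. Its fixed point $\bar v$ satisfies $\|\bar v\|\le\|F(0)\|\le C(1+\varepsilon_n)$. Each step is perturbed by at most $C\tau$. Hence all inner iterates are bounded by $C(1+\varepsilon_n)$, and the last one lies within $C\tau(1+\varepsilon_n)$ of $\bar v$.

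Let $\bar r=\tilde p_n-K_h\bar v$ and $\bar u=\Pi(\bar r)$. We have $\bar v=K_h(\bar u-u_n)$ and $p^*=p(u_n)-K^2(u^*-u_n)$. Therefore

$$
\bar r-p^*=\zeta-K_h^2(\bar u-u^*),\qquad
\zeta:=\tilde p_n-p(u_n)+(K^2-K_h^2)(u^*-u_n).
$$

Since $K_h^2$ is positive semidefinite, (2.2) yields

$$
\alpha\|\bar u-u^*\|^2\le(\bar r-p^*,\bar u-u^*)\le(\zeta,\bar u-u^*).
$$

It follows that $\|\bar r-p^*\|\le\kappa\|\zeta\|$. Using (3.4), (3.9), and $\tau^{1/2}\le h$, we obtain

$$
\varepsilon_{n+1}\le C_0h\,\varepsilon_n+C_0\tau^{1/2}.
$$

Choose $h_0$ such that $C_0h\le h^{1/2}\le\frac12$ for $h\le h_0$. Then

$$
\varepsilon_n\le h^{n/2}\|p^*\|+2C_0\tau^{1/2}.
$$

Thus all $\varepsilon_n$ are bounded, and $\varepsilon_M\le C\tau^{1/2}$. In the last pass, (3.9) and $\|p(u_M)-p^*\|\le C\varepsilon_M$ give $\eta_y+\eta_p+\eta_u\le C\tau^{1/2}$. All factors in the five inner products have bounded norms, so $\eta_0\le C\tau$. Now (2.4) gives $J^+-J^-\le C\tau=Ch^M$.

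*Work.* Suppose that $r_n\in\mathcal P_h(D_n)$ with $D_n\ge D_0$. SOLVE and ESTIMATE consist of a fixed number of successive applications of Lemmas 3.1 and 3.2. CORRECT has $O(L)$ steps, but sizes do not accumulate during these steps. On each triangle, the argument of $\Pi$ is always the fixed expression for $\tilde p_n$ plus one linear polynomial, whose coefficients are bounded by $C\tau^{-2}$.

Hence there is a constant $c_1$ such that $r_{n+1}\in\mathcal P_h(D_{n+1})$ with $D_{n+1}=D_n^{c_1}$, and pass $n$ costs at most $N^3D_{n+1}$ operations. Including mesh generation, the total is at most $C(M+1)N^3D_0^{\,c_1^{M+1}}$. The assertion follows from $N\le Ch^{-2}L$ and $M+1\le L\le D_0$. ∎

It remains to choose $M$. We impose the following condition.

**(D)** For every integer $L\ge2$, piecewise polynomial approximations of $f$, $z$, and the finite bounds, of size at most $L^c$ and with $L^2(\Omega)$-error at most $2^{-L}$, can be computed with $L^c$ operations.

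Condition (D) holds for all data of the form (3.1), such as those of Example 1 in [14]. It also holds if each $q_i$ in (3.1) is replaced by a function that is analytic near $\overline{S_i}$, provided that its Taylor coefficients and Cauchy bounds for them are supplied. In that case one uses Taylor polynomials of degree $O(L)$ on a fixed, sufficiently fine grid.

**Theorem 3.2.** *Let $\Omega$ be a bounded Lipschitz polygon, let $\alpha>0$, and let the data satisfy (D). There are constants $\gamma,W_0>0$, depending on the problem, and an algorithm with the following property. For every $W\ge W_0$, it uses at most $W$ operations and returns numbers $J^\pm$ and a control $u_h=\Pi(r_h)\in U^{\rm ad}$ such that*

$$
J^-\le J^*\le J^+,\qquad
\frac\alpha2\|u^*-u_h\|^2\le J^+-J^-\le W^{-\gamma\log\log W}. \tag{3.10}
$$

*Proof.* Let $\ell=\lfloor\frac17\log_2W\rfloor$. Run the cycle for $M=2,3,\dots$ until the budget is used up, and return the result of the last completed run. By (D), condition (3.8) holds with $D_0=(\ell M)^c$. By Theorem 3.1 there is $c_2\ge2$ such that, for large $W$, the runs up to $M$ cost at most

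$$
M\,2^{6\ell}(\ell M)^{c_2^M}
$$

operations together. For $M_\ell=\lfloor\log\ell/(2\log c_2)\rfloor$ we have $c_2^{M_\ell}\le\sqrt\ell$. The cost up to $M_\ell$ is therefore at most $2^{6\ell+O(\sqrt\ell\log\ell)}$, which is below $W$ for large $W$.

The last completed run thus has $M\ge M_\ell$, and $J^+-J^-\le C2^{-\ell M_\ell}$. Since $\ell M_\ell\ge C^{-1}\log W\log\log W$, this proves the rate. The other inequalities follow from (2.5). ∎

We note two consequences.

(i) Let $J_h$ be a discrete optimal value computed with $n\ge W_0$ unknowns, on any mesh, for instance by the method of [14]. With $O(n)$ further operations we obtain numbers $\eta^\pm=J^\pm-J_h$ such that

$$
\eta^-\le J(y^*,u^*)-J_h\le\eta^+,\qquad \eta^+-\eta^-\le n^{-\gamma\log\log n}.
$$

Under (D), this replaces the upper estimate of [14, Theorem 2.3] by a guaranteed two-sided estimate of the signed error. Both effectivity indices tend to one along any sequence with $n\to\infty$ on which $|J^*-J_h|\ge n^{-s}$ for some fixed $s$.

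(ii) A small tolerance $\varepsilon$ is certified with $\varepsilon^{-C/\log\log(1/\varepsilon)}$ operations. We do not know whether a power of $\log(1/\varepsilon)$ suffices for arbitrary active sets.

## 4. Extensions

We now consider data that are only piecewise smooth, and we ask whether the local potentials can be dispensed with.

### 4.1. Piecewise smooth data

**Proposition 4.1.** *Let the data have the form (3.1), with the $q_i$ replaced by functions in $C^\infty(\overline Q)$. Suppose that their derivatives can be evaluated at unit cost and have known bounds. Then, for every $s>0$ and large $W$, bounds $J^-\le J^*\le J^+$ with $J^+-J^-\le C_sW^{-s}$ can be computed with $W$ operations.*

*Proof.* Fix an integer $M\ge\max\{2,7s\}$. Taylor polynomials of degree $M$ on each triangle have error $O(h^{M+1})$. For small $h$ they satisfy (3.8) with $D_0=L$. Theorem 3.1 then gives $J^+-J^-\le Ch^M$ with at most $h^{-7}$ operations. Take $\ell=\lfloor\frac17\log_2W\rfloor$. ∎

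### 4.2. Finite elements without enrichment

No choice of straight triangles and polynomial degrees gives a superalgebraic rate in Theorem 2.2, even for polynomial data. We make no attempt to optimize the exponent below.

**Proposition 4.2.** *Let $\overline{B(x_0,2r)}\subset\Omega$, $f=z=0$, $a\equiv-\infty$, and $b(x)=|x-x_0|^2-r^2$, and let $\alpha$ be sufficiently large. Suppose that $y_h$ is a polynomial of degree at most $n$ on each element of a triangulation with at most $n$ straight triangles. Then the bounds (2.4) satisfy $J^+-J^-\ge C^{-1}n^{-160}$, with $C$ independent of $n$ and of the triangulation.*

*Proof.* Comparison with the control $\min\{b,0\}$ shows that $\|u^*\|$ is bounded uniformly for $\alpha\ge1$. By interior regularity, $p^*=-K^2u^*$ is uniformly bounded in $H^4$, hence in $C^2$, on $\overline{B(x_0,2r)}$. For large $\alpha$, the zero set of $\varphi=b-p^*/\alpha$ in this disc is therefore a closed $C^2$ curve $\Sigma$ of positive curvature, on which $\nabla\varphi\neq0$. Fix such an $\alpha$. Since $-\Delta y^*=u^*=b-\max\{\varphi,0\}$, we have, in the sense of distributions on the disc,

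$$
\Delta^2y^*=|\nabla\varphi|\,ds|_\Sigma+\text{a bounded function}. \tag{4.1}
$$

The part of $\Sigma$ within distance $\rho$ of a line has length at most $C\sqrt\rho$. As there are at most $3n$ edges, some disc $B(\bar x,\rho)$ with $\bar x\in\Sigma$ and $\rho=C^{-1}n^{-2}$ lies in a single triangle.

In view of (2.5), we may assume $\|y^*-y_h\|\le1$. Markov's inequality and the resulting $L^2$–$L^\infty$ inverse estimate then give $|\Delta^2y_h|\le C(n^2/\rho)^5\le Cn^{20}$ on $B(\bar x,\rho)$.

For $t\le\rho$, let $\omega_t\ge0$ be a standard cutoff function that is supported in $B(\bar x,t)$ and equals one on $B(\bar x,t/2)$. Testing (4.1) with $\omega_t$ yields

$$
C^{-1}t-Cn^{20}t^2\le(y^*-y_h,\Delta^2\omega_t)\le Ct^{-3}\|y^*-y_h\| .
$$

Taking for $t$ a small multiple of $n^{-20}$, we obtain $\|y^*-y_h\|\ge C^{-1}n^{-80}$. The assertion follows from (2.5). ∎

## Appendix A. Operations on piecewise polynomials

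All constants in this appendix are absolute. Squarefree parts and resultants of polynomials in two variables, and root counts by Sturm sequences, can be computed with a number of operations that is polynomial in the degree [4].

We also use Schottky's theorem in the following form [1]. If a holomorphic function on a disc omits the values $0$ and $1$ and has modulus at most one at the center, then it is bounded by $S:=2^{31}$ on the concentric disc of half the radius.

**Lemma A.1.** *Let $P\ne0$ be a real polynomial in two variables of degree at most $D$, with $D\ge2$. With $D^c$ operations one can compute at most $D^c$ disjoint trapezoids that contain no zero of $P$ and cover $Q$ up to a set of area $2^{-D}$. Their boundary polynomials have degree $O(D)$ and coefficients bounded by $2^{D^c}$.*

*Proof.* Replace $P$ by the squarefree part of $x_2(1-x_2)P$. Let $\mathcal R(x_1)$ be the resultant of $P$ and $\partial_2P$ with respect to $x_2$. It is a nonzero polynomial of degree at most $n:=2(D+2)^2$. Wherever $\mathcal R(\zeta)\ne0$, the polynomial $P(\zeta,\cdot)$ has full degree and simple roots.

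*Step 1: the intervals.* Call a dyadic interval $I\subset(0,1)$ with midpoint $t$ and length $s$ good if

$$
\sum_{k\ge1}\frac{|\mathcal R^{(k)}(t)|}{k!}(8s)^k<|\mathcal R(t)| .
$$

In that case $\mathcal R$ has no zero in the complex disc $|\zeta-t|\le8s$. If all zeros of $\mathcal R$ have distance at least $16ns$ from $t$, factorization bounds the sum by $((1+\frac1{2n})^n-1)|\mathcal R(t)|$, so that $I$ is good. Hence at most $33n^2$ intervals of each length fail the test.

Starting from $(0,1)$, we bisect the intervals that fail. After $O(D)$ levels, we have $O(n^2D)$ disjoint good intervals that cover $(0,1)$ up to length $2^{-D-1}$.

*Step 2: the roots.* Let $I$ be good. On $|\zeta-t|<8s$, the roots of $P(\zeta,\cdot)$ are holomorphic functions with disjoint graphs. Two of them are the constants $0$ and $1$. A root $\gamma$ that is real at one point of $\bar I$ is real on $\bar I$, because $\overline{\gamma(\bar\zeta)}$ is also a root. The zero set of $P$ in $\bar I\times[0,1]$ therefore consists of graphs

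$$
0=\gamma_0<\gamma_1<\dots<\gamma_m=1,\qquad m\le D+1 .
$$

For $0<j<m$, the function $\gamma_j$ omits $0$ and $1$. By Schottky's theorem, $|\gamma_j|\le S$ on $|\zeta-t|\le4s$ for all $j$.

Put $\delta_j=(\gamma_{j+1}-\gamma_j)/(2S)$. The function $-\log|\delta_j|$ is harmonic and nonnegative in this disc. Harnack's inequality gives

$$
\delta_j(t)^2\le\delta_j(x_1)\le\delta_j(t)^{1/2},\qquad x_1\in I. \tag{A.1}
$$

*Step 3: the trapezoids.* Let

$$
\vartheta=\frac{2^{-D-1}}{4S(D+1)},\qquad \mu=\frac{\vartheta^4}{4}.
$$

Cauchy's estimate gives $|\gamma_j^{(k)}|/k!\le S(3s)^{-k}$ on $\bar I$. Interpolation at $k$ equidistant nodes therefore has error at most $S3^{-k}$, and its Lebesgue constant is at most $2^k$. We take $k=O(D)$ and compute the nodal values to within $2^{-k-1}\mu$ by Sturm sequences and bisection. This gives polynomials $\beta_j$ with $|\beta_j-\gamma_j|\le\mu$ on $I$. Their coefficients are bounded as stated, since $s\ge2^{-O(D)}$.

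We keep the set

$$
Z_j=\{x_1\in I,\ \beta_j(x_1)+\mu<x_2<\beta_{j+1}(x_1)-\mu\}
$$

if $\beta_{j+1}(t)-\beta_j(t)\ge4S\vartheta^2$. In this case $\delta_j(t)\ge\vartheta^2$, and (A.1) gives $\gamma_{j+1}-\gamma_j\ge2S\vartheta^4>4\mu$ on $I$. Thus $Z_j$ is a trapezoid between the two graphs, and it misses an area of at most $4\mu s$ between them.

Otherwise $\delta_j(t)\le4\vartheta^2$. By (A.1), the entire area between the two graphs is then at most $4S\vartheta s$. Summing over $j$ and $I$, the loss in this step is at most $4S(D+1)\vartheta=2^{-D-1}$. ∎

*Proof of Lemma 3.1. Normal form and positive part.* In (3.1) we drop the terms for which some $P_{ij}$ vanishes identically. We apply Lemma A.1 to the product of the remaining $P_{ij}$, with a sufficiently large fixed power of $D$ in place of $D$. On each trapezoid $Z$, every $P_{ij}$ has a constant sign, which can be read off at one point. Hence $g$ equals a known polynomial $q_Z$ on $Z$.

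Since $|g|\le D(D+1)^22^D$, the function $\sum_Zq_Z\chi_Z$ approximates $g$ to the required accuracy. Likewise, $\sum_Zq_Z\chi_{Z\cap\{q_Z>0\}}$ approximates $\max\{g,0\}$. A second application brings the latter into normal form.

*Convolution in one variable.* Let $k$ be a polynomial in one variable. For $x_1\in I$, the convolution of $q_Z\chi_Z$ with $k\chi_{(s_1,s_2)}$ in the second variable is

$$
\int_{\max\{\beta^-(x_1),\,x_2-s_2\}}^{\min\{\beta^+(x_1),\,x_2-s_1\}}k(x_2-t)\,q_Z(x_1,t)\,dt \tag{A.2}
$$

if the upper limit exceeds the lower one, and it is zero otherwise. Up to null sets, the four choices of limits are described by polynomial inequalities. In each case (A.2) is a polynomial. The result is thus exactly a piecewise polynomial, and its size is polynomial in the sizes of the inputs. Convolution in the first variable is treated in the same way, after passing to a normal form with the coordinates exchanged.

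*The kernels.* Let $G$ be one of $E$, $\partial_1E$, and $\partial_2E$, and let $m\ge2$ be an integer. The $L^1$-norm of $G$ over the part of $(-1,1)^2$ where $\min_i|x_i|<2^{-m}$ is at most $Cm2^{-m}$.

Divide each interval $\pm[2^{-j-1},2^{-j}]$, $0\le j<m$, into eight equal parts. The products of these parts form $O(m^2)$ rectangles. Let $t$ be the center of one of them. On the complex polydisc $|\zeta_i-t_i|\le|t_i|/4$ we have

$$
\big|\zeta_1^2+\zeta_2^2-|t|^2\big|\le\tfrac9{16}|t|^2 .
$$

Hence $G$ extends holomorphically to this polydisc and is bounded there by $C2^m$. The rectangle lies in the polydisc with a quarter of these radii. The Taylor polynomial of degree $m$ in each variable therefore has error at most $C2^{-m}$ on the rectangle. Its coefficients are rational, except for the factor $1/\pi$ and the number $\log|t|$, which we approximate by series.

We have obtained an approximation of $G$ in $L^1((-1,1)^2)$ with error at most $Cm2^{-m}$. It is a sum of at most $m^c$ products $k_1(x_1)k_2(x_2)$. Each factor is a polynomial of degree at most $m$, with coefficients bounded by $2^{m^c}$, restricted to an interval. By Young's convolution inequality, some $m=O(D)$ makes the resulting error in $G*g$ at most $2^{-D-1}$.

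For each product we perform the two one-dimensional convolutions described above. Only values on $Q$ are needed. Errors from the normal forms are amplified by at most $2^{D^c}$, so tolerances $2^{-D^{c'}}$ with a fixed $c'$ suffice. Finally, we add the results and pass to normal form. The number of successive stages is fixed, and hence size and work are polynomial in $D$. ∎
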